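# Markov Chain Monte Carlo Estimation for Imprecise Probabilities: Limit Laws for Random-Walk Metropolis on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic bias and the limit law of the estimator for a lower expectation that minimises random-walk Metropolis averages computed from a single random seed. The targets form a smooth, non-degenerate, finite-dimensional family of positive densities on a $d$-dimensional box. The proposals wrap around the box and have a positive Lipschitz density. The integrand is bounded, non-constant and, if $d=1$, mildly regular. Suppose that the expectation has a unique minimiser and grows like a power of the distance to it. For $d\ge2$, the bias after $n$ steps has exact order $\sqrt{\log n/n}$ and dominates the random error. For $d=1$, a central limit theorem holds, but the limit has a strictly negative mean. If instead all targets have the same expectation, the bias for $d=1$ has exact order $\log\log n/\sqrt n$. We identify the leading constants, and show that another coupling of the same chains restores the classical behaviour.

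## 1. Introduction

Markov chain Monte Carlo simulation is the standard way to compute an expectation when a density is known only up to a constant. With imprecise probabilities there is a set of distributions $\{P_t:t\in T\}$, and the quantity of interest is the lower expectation
$$\underline{\mathrm E}(f)=\inf_{t\in T}\mathrm E^{P_t}(f).$$
Troffaes [18] and Decadt, de Cooman and De Bock [7] study estimators that take the infimum of sample means. Both recommend reusing the same random numbers for all $t$, since independent simulations inflate the bias. Decadt et al. establish bias and consistency properties for independent draws. They leave two topics open: further limit laws, and a Markov chain version of the estimator. We take up the two together.

The estimator we consider is
$$\hat{\underline{\mathrm E}}_n(f)=\inf_{t\in T}\frac1n\sum_{k=0}^{n-1}f(X_k^t),\tag{1}$$
where $X^t$ is a random-walk Metropolis chain with target $P_t$, and all chains share one seed. For independent draws, Lipschitz dependence on $t$ and a unique minimiser, the error of such an estimator is asymptotically a centred normal variable of size $n^{-1/2}$ [16]. We show that this is false for (1).

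We work with smooth, non-degenerate targets on a $d$-dimensional box, with $m$ parameters and wrapped proposals, and with a bounded, non-constant $f$ that is mildly regular if $d=1$. The bias is then asymptotic to $-\sqrt{mA/n}$ times the entry in the following table. The constant $A>0$ is determined by the joint motion of two chains.

| Behaviour of $t\mapsto\mathrm E^{P_t}(f)$ | $d=1$ | $d\ge2$ |
|---|---|---|
| unique minimiser, growth of order $\alpha\ge1$ | $1+\log\alpha$ | $\sqrt{(1-\frac1{2\alpha})\log n}$ |
| constant | $\log\log n$ | $\sqrt{\log n}$ |

For the first row we also find the limit law.

Earlier work on optimising simulated Markov chain averages typically reweights a single chain [10], or assumes continuous, contracting or monotone dynamics [9, 15]. Monotonicity also underlies recent optimality results for common random numbers [17]. A Metropolis update generally has none of these properties. Papp and Sherlock [14] show that common random numbers fail to contract two Metropolis chains in a high-dimensional Gaussian limit. Arya et al. [1] differentiate Metropolis averages by following the path that branches off when one decision is reversed. We know of no earlier limit law for (1).

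Our proofs borrow three ideas from other areas. The gap between two chains turns out to follow a version of Bouchaud's trap model [3]. The maxima that arise are those of Derrida's generalised random energy model [8, 5]. To pass from chains to Gaussian variables, we adapt the smooth-maximum method used in [6, 2].

Section 2 describes the samplers, Section 3 states the results, and Section 4 applies them to two examples. All proofs are collected in the Appendix.

## 2. Markov Chain Monte Carlo Estimation

### 2.1. Notation and Theoretical Setting

The state space is $\mathcal X=[0,1)^d$, with addition modulo one and Lebesgue measure $\mathrm{vol}$. We write $|\cdot|$ for the maximum norm on $\mathbb R^m$ and for the distance to $0$ on the torus $\mathcal X$. The following assumptions hold throughout.

**(S1)** The set $T\subset\mathbb R^m$ is compact and convex, with non-empty interior, and $T_o\supset T$ is open. The distribution $P_t$ has density proportional to $e^{-V_t}$, where $(t,x)\mapsto V_t(x)$ is continuously differentiable on $T_o\times[0,1]^d$. It need not be periodic.

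**(S2)** The proposal density $q$ is symmetric, strictly positive and Lipschitz on the torus. A wrapped normal density with any step size is an example.

**(S3)** The map $f$ is bounded, Borel measurable and not almost everywhere constant. If $d=1$, then also $\int|f(x+\Delta)-f(x)|\,dx\le C|\Delta|^\beta$ for all $\Delta$, for some $C$ and $\beta\in(0,1]$.

The last condition allows Hölder maps and indicators of finite unions of intervals. We write $\theta(t)=\mathrm E^{P_t}(f)$.

We also need to exclude the possibility that a change of parameter is merely a translation of the target.

**Definition 1.** A parameter $u\in T$ is *regular* if

1. there is no $\Delta\ne0$ with $V_u(\cdot+\Delta)=V_u$ almost everywhere;
2. there is no $(v,v')\in\mathbb R^d\times\mathbb R^m$ other than $0$ for which $v\cdot\nabla_xV_u+v'\cdot\nabla_tV_u$ is constant, where $\nabla_x$ is the distributional gradient on the torus.

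It suffices that the Fisher information at $u$ is non-singular and that, for every $i$, the restrictions of $V_u$ to the faces $x_i=0$ and $x_i=1$ differ. Indeed, the jump set of $V_u$ then lies in the union of the hyperplanes $x_i=0$ and includes an open piece of each, so no non-zero translation preserves it. In the second condition, the jumps force $v=0$, and the Fisher information then forces $v'=0$.

### 2.2. Imprecise Metropolis Estimation

Let the variables $Z_k$ have density $q$ and the variables $U_k$ be uniform on $(0,1)$, all independent. Put
$$a_t(x,z)=\min\{1,e^{V_t(x)-V_t(x+z)}\}.$$
For a fixed $x_0\in\mathcal X$ and every $t\in T_o$, let
$$X_0^t=x_0,\qquad X_k^t=X_{k-1}^t+Z_k\,\mathbb I\{U_k\le a_t(X_{k-1}^t,Z_k)\}.\tag{2}$$
This is what a random-walk Metropolis program computes when it is rerun with the same seed. We write $\hat\theta_n(t)=\frac1n\sum_{k<n}f(X_k^t)$, so the estimator (1) is $\inf_T\hat\theta_n$. Suprema and infima over $t$ are measurable once the probability space is completed. We denote expectation on that space by $\mathrm E$.

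### 2.3. Merging Chains

The random numbers can be shared in another way. Put $q_-=\frac12\min q$. At every step, toss one coin that shows heads with probability $q_-$. On heads, all chains propose the same uniformly distributed *point*. On tails, they all propose the same *increment*, with density $(q-q_-)/(1-q_-)$. The Metropolis decision uses the common variable $U_k$ as before.

We call this the *merging scheme*. Each chain has exactly the same law as in (2); only their joint law differs. Couplings that make chains coalesce are familiar from exact and circular simulation [12, 13].

## 3. Estimator Properties

Sections 3.1–3.3 concern the scheme (2).

### 3.1. Dependence between Two Chains

The benefit of sharing random numbers is measured by
$$\Gamma(s,t)=\lim_{n\to\infty}n\operatorname{Var}\big(\hat\theta_n(s)-\hat\theta_n(t)\big).$$
For importance sampling with smooth bounded weights, the corresponding quantity is $O(|s-t|^2)$. Here it is far larger.

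**Theorem 2 (Two chains).** *Let $u$ be regular. Then $\Gamma(s,t)$ exists for all $s\ne t$ near $u$, and there is a constant $A(u)\in(0,\infty)$ such that, as $s,t\to u$ with $s\ne t$,*
$$\Gamma(s,t)=\begin{cases}\dfrac{A(u)+o(1)}{\log(1/|s-t|)}&\text{if }d=1,\\[3mm]A(u)+O\big((|s-u|+|t-u|)^{1/4}\big)&\text{if }d\ge2.\end{cases}$$

Formulas for $A(u)$ are given in (10) and (11).

The role of the dimension can be explained as follows. Two chains keep a constant gap $\Delta$ until one accepts and the other rejects. This happens at a rate of order $|\Delta|+|s-t|$, and it sends the gap to an essentially arbitrary place. The time spent at gap $\Delta$ is therefore comparable to $1/(|\Delta|+|s-t|)$. As $s-t\to0$, the integral of this weight stays bounded if $d\ge2$, and diverges logarithmically if $d=1$.

### 3.2. Bias and Limit Laws

We say that $\theta$ has *growth of order $\alpha\ge1$* at $u\in T$ if, for some constants $0<c\le C$,
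$$c|t-u|^\alpha\le\theta(t)-\theta(u)\le C|t-u|^\alpha\quad\text{for all }t\in T.\tag{3}$$
A unique interior minimiser with positive definite Hessian has $\alpha=2$. A unique minimiser at a corner of a rectangle, where no partial derivative vanishes, has $\alpha=1$. Let $\sigma^2=\lim_n n\operatorname{Var}\hat\theta_n(u)$ be the asymptotic variance of the single chain at $u$.

**Theorem 3 (Limit laws).** *Let $u$ be regular, assume (3), and put $A=A(u)$.*

*(i) If $d=1$, let $b_n=(1+\log\alpha)\sqrt{mA}$. Then*
$$\sqrt n\big(\hat{\underline{\mathrm E}}_n(f)-\underline{\mathrm E}(f)\big)\Rightarrow\mathcal N\big(-(1+\log\alpha)\sqrt{mA},\ \sigma^2\big).$$

*(ii) If $d\ge2$, let $b_n=\sqrt{(1-\frac1{2\alpha})\,mA\log n}$. Then $A\le2\sigma^2$ and*
$$\sqrt n\big(\hat{\underline{\mathrm E}}_n(f)-\underline{\mathrm E}(f)\big)+b_n\Rightarrow\mathcal N\big(0,\ \sigma^2-A/2\big).$$

*In both cases, the bias is $\mathrm E\,\hat{\underline{\mathrm E}}_n(f)-\underline{\mathrm E}(f)=-(b_n+o(1))/\sqrt n$.*

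In case (ii), the limit law has a smaller variance than for a single chain, while its centre drifts away from the true value. The consequence for error bars is immediate.

**Corollary 4.** *Under the assumptions of Theorem 3, fix $z>0$. The probability that the interval $\hat{\underline{\mathrm E}}_n(f)\pm z\sigma/\sqrt n$ contains $\underline{\mathrm E}(f)$ tends to zero if $d\ge2$. If $d=1$, its limit is strictly below the nominal level.*

### 3.3. Equal Expectations

Decadt et al. [7, Section 2.2] motivate sample reuse with the case where all distributions give $f$ the same expectation. In that case, even dimension one loses the rate $n^{-1/2}$.

**Theorem 5.** *Suppose that $\theta$ is constant on $T$ and that every $u\in T$ is regular. Let $A^*=\max_{u\in T}A(u)$. Then*
$$\mathrm E\,\hat{\underline{\mathrm E}}_n(f)-\underline{\mathrm E}(f)\sim-\sqrt{\frac{mA^*}{n}}\times\begin{cases}\log\log n&\text{if }d=1,\\ \sqrt{\log n}&\text{if }d\ge2.\end{cases}$$

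### 3.4. Properties of the Merging Scheme

These effects come from the coupling, and they can be removed without changing the law of any individual chain.

**Theorem 6.** *For the merging scheme, in any dimension, $\mathrm E\sup_T|\hat\theta_n-\theta|=O(n^{-1/2})$. If (3) holds, then $\sqrt n\big(\hat{\underline{\mathrm E}}_n(f)-\underline{\mathrm E}(f)\big)\Rightarrow\mathcal N(0,\sigma^2)$ and the bias is $o(n^{-1/2})$.*

## 4. Examples

### 4.1. A Truncated Normal Distribution with an Imprecise Mean

Let $V_t(x)=\frac12\big((x_1-t)^2+x_2^2+\dots+x_d^2\big)$ for $t\in[0,\frac14]$, and let $f$ be the indicator of $\{x_1>\frac12\}$. Every parameter is regular, by the criterion after Definition 1. Since $\theta'(t)$ is the covariance of $f$ and $x_1$ under $P_t$, it is positive. So (3) holds with $u=0$ and $\alpha=1$.

Inverse transform sampling is exactly unbiased here, because its sample mean is non-decreasing in $t$. By Theorem 3, the Metropolis estimator has a bias asymptotic to $-\sqrt{A/n}$ when $d=1$. Adding one coordinate, which is independent of the first and does not enter $f$, changes the order of the bias to $\sqrt{\log n/n}$.

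### 4.2. An Example with an Iterated Logarithm

Take $d=1$, the von Mises potentials $V_t(x)=t\cos2\pi x$ with $t\in[1,2]$, and $f=\mathbb I_{[0,1/2)}$. Both conditions of Definition 1 hold everywhere, and $\theta\equiv\frac12$ by symmetry. The inverse transform estimator does not even depend on $t$. By Theorem 5, the Metropolis estimator has a bias of exact order $\log\log n/\sqrt n$.

## 5. Conclusion

Under our assumptions, fixing the seed of a random-walk Metropolis sampler does not correlate the chains strongly enough to give the classical limit law. In dimension two and higher, the bias has the order that polynomially many independent simulations with equal means would produce. Dimension one is a critical case. Occasional common proposals restore the classical law.

The results are asymptotic, and we have no closed form for $A(u)$. Our proofs do not cover unbounded state spaces, rejection at the boundary instead of wrapping, or proposals that depend on the parameter.

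## Appendix A. Proofs of the Results

### A.1. Preliminaries

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on $s$ and $t$, or on states. We take $n$ to be large.

After shrinking $T_o$, we have $a_t\ge a_->0$ and $|a_s-a_t|\le C|s-t|$ uniformly. Put $\varepsilon=a_-q_-$, and call step $k$ a *refresh* if $U_k\le\varepsilon/q(Z_k)$. A refresh has probability $\varepsilon$. Given a refresh, $Z_k$ is uniform and every chain accepts.

The transition operator $K_t$ of $X^t$ therefore contracts oscillations by a factor $1-\varepsilon$. So $g_t=\sum_{k\ge0}(K_t^kf-\theta(t))$ is uniformly bounded and satisfies $g_t-K_tg_t=f-\theta(t)$. The identity
$$(I-K_s)(g_s-g_t)=\theta(t)-\theta(s)+(K_s-K_t)g_t$$
shows that $g_s-g_t$ has oscillation at most $C|s-t|$. Hence $\psi_t(x,y)=K_tg_t(x)-g_t(y)$ is bounded, and Lipschitz in $t$ uniformly in $x,y$. The process $M_k^t=\sum_{j=1}^k\psi_t(X_{j-1}^t,X_j^t)$ is a martingale for the filtration $(\mathcal F_k)$ of the random numbers, and
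$$n\big(\theta(t)-\hat\theta_n(t)\big)=M_n^t+O(1).\tag{4}$$

Let $(X',Y')$ be the result of one step from $(x,y)$, with parameters $(s,t)$ and common random numbers. Define
$$G_{s,t}(x,y)=\mathrm E\big(\psi_s(x,X')-\psi_t(y,Y')\big)^2 .$$
This map is bounded, and Lipschitz in $(s,t)$ uniformly in $x,y$. With $\langle\cdot\rangle$ denoting predictable quadratic variation,
$$\langle M^s-M^t\rangle_k=\sum_{j<k}G_{s,t}(X_j^s,X_j^t).\tag{5}$$

We use four standard facts about finite centred Gaussian vectors; see for instance [4].

- If $\mathrm E(\zeta_i-\zeta_j)^2\le\mathrm E(\zeta_i'-\zeta_j')^2$ for all $i,j$, then $\mathrm E\max\zeta\le\mathrm E\max\zeta'$ (Sudakov–Fernique).
- $\operatorname{Var}\max\zeta\le\max_i\operatorname{Var}\zeta_i$.
- The expected maximum of $N$ variables of variance at most $v$ is at most $\sqrt{2v\log N}$.
- For $N$ independent standard variables, it equals $\sqrt{2\log N}-o(1)$.

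### A.2. Proof of Theorem 2

Write $w=(s,t)$ and $o=(u,u)$. Consider two chains $X$ and $Y$ with parameters $s$ and $t$ and common random numbers. Their *gap* $Y-X$ changes only at a *split*, that is, a step at which exactly one of them accepts.

A *tour with gap $\Delta$* starts from a uniform $X_0$ and $Y_0=X_0+\Delta$, and ends at the first refresh $L$. Then $X_L$ is again uniform, and independent of the final gap. We define

- $p_w(\Delta)$, the probability that the tour contains a split;
- $\kappa_w(\Delta,\cdot)$, the sub-probability law of the final gap on that event;
- $\gamma_w(\Delta)=\mathrm E\sum_{k<L}G_w(X_k,Y_k)$.

Put $\delta=|\Delta|+|s-t|$ and $\Psi=V_t(\cdot+\Delta)-V_s$. A hat on $\Psi$ or $V$ denotes a Fourier coefficient.

**Lemma 7.** *There is a cube $O\subset T_o$ centred at $u$ such that, for all $w\in O^2$ and all $\Delta$:*

*(i) the tour contains a split and has $L=l$ with probability at most $C\delta\,l^2(1-\varepsilon)^l$;*

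*(ii) $\kappa_w(\Delta,\cdot)$ has a density $\kappa_w(\Delta,\Delta')\le C\delta$ that is continuous in $(w,\Delta')$;*

*(iii) $\kappa_w(\Delta,\Delta+z)\ge c\,|\hat\Psi(j)|\,|1-e^{2\pi\mathrm ij\cdot z}|$ for all $z$ and all $j\in\mathbb Z^d$;*

*(iv) $\max_{j\ne0}|\hat\Psi(j)|\ge c\delta$.*

**Proof.** Decomposing according to the last accepted move of $X$ gives
$$\Pr(X_k\in B,\ L>k)\le C(k+1)(1-\varepsilon)^k\operatorname{vol}(B).\tag{6}$$
For every $z$, we have $\int|a_t(x+\Delta,z)-a_s(x,z)|\,dx\le2\|\Psi\|_1\le C\delta$. So the first split occurs at step $k<L$, with $Z_k\in B$, with probability at most $C\delta k(1-\varepsilon)^k\operatorname{vol}(B)$. The remaining length of the tour is geometric, which proves (i). Each later step is a split that puts the gap in $B$ with conditional probability at most $2\max q\cdot\operatorname{vol}(B)$. Since the final gap is produced by the last split, the bound in (ii) follows.

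For continuity, fix $L=l$ and two different sequences of decisions for the two chains. Given $X_0$ and the increments, all positions are then determined. The probability of these decisions, without an earlier refresh, is a continuous function of the values $q(Z_k)$ and the acceptance probabilities. Replace the increment at one split by the final gap $\Delta'$ as a variable of integration. The resulting density is an integral with a bounded integrand. That integrand is continuous in $(w,\Delta')$ unless a position or proposal lies on a face of the box, which excludes only a null set of values of $X_0$. So this density is continuous. The densities with $L=l$ sum to at most $Cl(1-\varepsilon)^l$, so the series over $l$ converges uniformly.

For (iii), consider a split at step 1 followed by a refresh. The gap increases by $z$ if only $Y$ accepts $z$, or only $X$ accepts $-z$. Put $\phi(v)=\min\{1,e^v\}$ and
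$$v_1=V_s(x)-V_s(x+z),\qquad v_2=V_t(x+\Delta)-V_t(x+\Delta+z).$$
After the substitution $x\mapsto x+z$ in the second case, we get
$$\kappa_w(\Delta,\Delta+z)\ge\varepsilon q(z)\int\big[(\phi(v_2)-\phi(v_1))^++(\phi(-v_1)-\phi(-v_2))^+\big]\,dx .$$
The integrand equals $\big(\int_{v_1}^{v_2}e^{-|v|}dv\big)^+\ge a_-(v_2-v_1)^+$. Now $v_2-v_1=\Psi(x)-\Psi(x+z)$ has integral zero. The right-hand side is thus at least $c\|\Psi-\Psi(\cdot+z)\|_1$, which implies (iii).

If (iv) fails for every $O$, there is a sequence with $w\to o$, $\Delta\to\Delta_0$ and $\delta>0$ along which
$$\delta^{-1}\big(e^{2\pi\mathrm ij\cdot\Delta}\hat V_t(j)-\hat V_s(j)\big)\to0\quad\text{for all }j\ne0 .$$
If $\Delta_0\ne0$, then $\Delta_0$ is a period of $V_u$. If $\Delta_0=0$, pass to a subsequence with $(\Delta,t-s)/\delta\to(v,v')\ne0$. Then $2\pi\mathrm i(j\cdot v)\hat V_u(j)+v'\cdot\nabla_t\hat V_u(j)=0$ for all $j\ne0$. Both conclusions contradict regularity. ∎

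**Lemma 8.** *If $d=1$, then $p_{(s,s)}(\Delta)/|\Delta|$ converges to some $p_*>0$ as $s\to u$ and $\Delta\to0$.*

**Proof.** Exchanging the chains shows that $p_{(s,s)}$ is even, so let $\Delta>0$. Fix $L=l$, the increments, and the sequence of decisions of $X$. For $k<l$, let $b_k(x)$ be the probability that step $k$ is not a refresh and has the prescribed decision, for a chain that started at $x$ and has followed the sequence so far. It has the form $a_s(x+y,z_k)-\varepsilon/q(z_k)$ or $1-a_s(x+y,z_k)$, with $y$ a sum of increments. The corresponding contribution to $p_{(s,s)}(\Delta)$ is
$$\varepsilon\int\Big[\prod_kb_k(x)-\prod_k\min\{b_k(x),b_k(x+\Delta)\}\Big]dx .$$

The maps $b_k$ are Lipschitz, apart from possible jumps at no more than $2l$ points that do not depend on $s$. On the interval of length $\Delta$ to the left of such a point, the integrand converges uniformly to a constant, determined by the one-sided limits. Elsewhere it equals
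$$\sum_k\big(b_k(x)-b_k(x+\Delta)\big)^+\prod_{j\ne k}b_j(x)+O(\Delta^2).$$
There the difference quotients of $b_k$ are bounded. They converge as $(s,\Delta)\to(u,0)$, unless $V_u(x+y)-V_u(x+y+z_k)$ vanishes at $x$ with non-zero derivative. This excludes only countably many $x$.

So the contribution, divided by $\Delta$, converges, and it is bounded uniformly in the increments. Dominated convergence, with Lemma 7(i) controlling the sum over $l$, gives the limit. It is positive by Lemma 7(iii) and (iv). ∎

**Proof of Theorem 2.** For $j\ne0$, the set where $|1-e^{2\pi\mathrm ij\cdot z}|\ge\frac12$ has volume greater than $\frac34$. So when $\delta>0$, Lemma 7 shows that $\kappa_w(\Delta,\cdot)$ is positive almost everywhere, and that
$$\operatorname{vol}\{\kappa_w(\Delta,\cdot)\ge c\delta\}\ge\tfrac34,\qquad c\delta\le p_w(\Delta)\le C\delta .\tag{7}$$

*Step 1: mixing.* Let $s\ne t$, and let $K_w$ be the transition operator of the pair. The lower bound in (7) came from tours of length two. Preceding such a tour by a refresh, we see that the three-step laws from any two states have a common part of mass at least $c|s-t|$. The pair therefore has a unique invariant law $\pi_w$. By (4) and (5), $\Gamma(w)$ exists and equals $\pi_w(G_w)$. Moreover, $H_w=\sum_{k\geq 0}(K_w^kG_w-\Gamma(w))$ satisfies
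$$H_w-K_wH_w=G_w-\Gamma(w),\qquad|H_w|\le C/|s-t| .\tag{8}$$

*Step 2: a formula for $\Gamma$.* The Markov kernel $J_w=\kappa_w/p_w$ is defined whenever $\delta>0$. Its density is at most $C$, and by (7) any two of its rows have a common part of mass at least $c$. So it has a unique invariant density $\rho_w$, and $0<\rho_w\le C$ almost everywhere. This includes the case $w=o$.

From one tour to the next, the gap stays in place with probability $1-p_w$ and otherwise moves according to $J_w$. For $s\ne t$, the density proportional to $\rho_w/p_w$ is invariant for this motion. A tour started with such a gap has the same law at times $0$ and $L$, so its normalised occupation measure is $\pi_w$. As $\mathrm EL=1/\varepsilon$,
$$\Gamma(w)=\varepsilon\,\frac{\int\rho_w\gamma_w/p_w}{\int\rho_w/p_w}.\tag{9}$$

*Step 3: perturbation.* Let $r=|s-u|+|t-u|$. Run tours under $w$ and $o$ with the same start and the same random numbers. As long as they agree, they separate with probability at most $Cr$ per step. Hence $|p_w-p_o|$, $|\gamma_w-\gamma_o|$ and $\|\kappa_w(\Delta,\cdot)-\kappa_o(\Delta,\cdot)\|_1$ are all at most $Cr$. Likewise, $|p_w-p_{(s,s)}|\le C|s-t|$. Since $J_w$ is a uniform contraction in total variation,
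$$\|\rho_w-\rho_o\|_1\le C\|\rho_o(J_w-J_o)\|_1\le C\int\min\{1,r/|\Delta|\}\,d\Delta\le C\sqrt r .$$

*Step 4: the case $d\ge2$.* Compare each integral in (9) with its value at $o$. The region $|\Delta|\le r^{1/4}$ contributes $O(r^{1/4})$ to both, by (7). On its complement, Step 3 bounds the difference by $C(r^{1/2}r^{-1/4}+r\,r^{-1/2})$. The claimed expansion follows, with
$$A(u)=\varepsilon\,\frac{\int\rho_o\gamma_o/p_o}{\int\rho_o/p_o}.\tag{10}$$

*Step 5: the case $d=1$.* Use the version $\rho_w(\Delta')=\int\rho_w(\Delta)J_w(\Delta,\Delta')\,d\Delta$. By Lemma 7(ii), Step 3 and dominated convergence,
$$\rho_w(\Delta')\to\rho_*:=\int\rho_o(\Delta)J_o(\Delta,0)\,d\Delta\quad\text{as }(w,\Delta')\to(o,0).$$
Lemma 7(iii) with $z=-\Delta$ gives $\kappa_o(\Delta,0)\ge c|\hat V_u(j)||1-e^{2\pi\mathrm ij\Delta}|^2$. For $\Delta\ne0$ this is positive for some $j$, so $\rho_*>0$.

On the region $R|s-t|\le|\Delta|\le1/R$, Lemma 8 and Step 3 show that $|\Delta|\rho_w/p_w$ is arbitrarily close to $\rho_*/p_*$ if $R$ is large and $w$ is close to $o$. The rest of the circle contributes at most $CR$ to $\int\rho_w/p_w$. Therefore
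$$\int\rho_w/p_w\sim\frac{2\rho_*}{p_*}\log\frac1{|s-t|}.$$

For the numerator, write the equation $g_s-K_sg_s=f-\theta(s)$ as
$$g_s(x)\int q(y-x)a_s(x,y-x)\,dy=f(x)-\theta(s)+\int q(y-x)a_s(x,y-x)g_s(y)\,dy .$$
Both integrals are Lipschitz in $x\in[0,1)$, and the first is at least $a_-$. So $g_s$ inherits the regularity condition in (S3), and so does $K_sg_s=g_s-f+\theta(s)$. It follows that $\int G_w(x,x+\Delta)\,dx\le C(|\Delta|^\beta+|s-t|)$. By (6) and Lemma 7(i), the same bound holds for $\gamma_w(\Delta)$. Thus $\rho_w\gamma_w/p_w\le C|\Delta|^{\beta-1}$, and Step 3 shows that the numerator in (9) converges. This gives the claim, with
$$A(u)=\frac{\varepsilon p_*}{2\rho_*}\int\rho_o\gamma_o/p_o .\tag{11}$$

*Step 6: positivity.* If $A(u)=0$, then $\gamma_o=0$, and hence $G_o=0$, almost everywhere. Looking only at refreshes, we get
$$g_u(x+z)-K_ug_u(x)=g_u(y+z)-K_ug_u(y)\quad\text{for almost all }x,y,z.$$
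Integrating over $z$ shows that $K_ug_u$ is almost everywhere constant. Then so are $g_u$ and $f$, contrary to (S3). Since $\sigma=0$ would also force $G_o=0$ almost everywhere, we have $\sigma>0$ as well. ∎

### A.3. Maxima over Many Chains

Put $S_k^t=M_k^t/\sqrt n$ and $h=(\log n)^{17}/n$. The *grid* is $h\mathbb Z^m$. A *cell* is a cube $B\subset T_o$ of side at most $1/n$, with a marked point $t_B\in B$.

We first cover all trajectories that belong to a cell by a branching family of *admissible paths*. Start from the path $(x_0)$. Every admissible path $(x_0,\dots,x_{k-1})$ has a *main extension*, obtained by applying (2) with parameter $t_B$. If $|U_k-a_{t_B}(x_{k-1},Z_k)|\le C/n$, the extension by the opposite decision is admissible too. When $C$ is the Lipschitz constant of $t\mapsto a_t$, the trajectory of every $X^t$ with $t\in B$ is admissible.

**Lemma 9.** *Give each path of length $k$ a positive $\mathcal F_k$-measurable weight, with initial weight at most $C$. Suppose that every extension multiplies the weight by at most $C$, and that for the main extension this factor has conditional mean at most $e^\omega$, where $\omega\ge0$. Then for $k\le n$, the expected total weight of the admissible paths of length $k$ is at most $Ce^{k\omega}$. The same holds for pairs of admissible paths from two cells.*

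**Proof.** At each step there are at most three extensions besides the main one, and they occur with conditional probability at most $C/n$. The expected total weight thus grows by a factor at most $e^\omega(1+C/n)$. ∎

**Lemma 10.** *Let $u$ be regular and $O$ as in Lemma 7. There is an event $\Omega_n$ of probability at least $1-1/n$ on which*
$$\Big|\langle S^s-S^t\rangle_k-\frac kn\Gamma(s,t)\Big|\le\frac C{(\log n)^8}$$
*for all $k\le n$ and all $s,t\in O$ with $|s-t|\ge h$.*

**Proof.** Partition $O$ into $O(n^m)$ cells. Let $w$ be a pair of marked points at distance at least $h/2$. Put $\bar G=G_w-\Gamma(w)$ and $\lambda=\pm(\log n)^9/n$. By (8), $|\lambda H_w|\le\frac12$ and
$$e^{\lambda\bar G}\,\frac{K_w(1+\lambda H_w)}{1+\lambda H_w}=e^{\lambda\bar G}\Big(1-\frac{\lambda\bar G}{1+\lambda H_w}\Big)\le\exp\frac{\lambda^2\bar GH_w}{1+\lambda H_w}\le\exp\frac{C\log n}n .$$
Give a pair of paths the weight $(1+\lambda H_w(x_k,y_k))\exp\big(\lambda\sum_{j<k}\bar G(x_j,y_j)\big)$. By Lemma 9, the expected total weight is at most $n^C$. Apply Markov's inequality and a union bound over $w$, $k$ and the sign of $\lambda$. With probability at least $1-1/n$, all admissible pairs then satisfy $|\sum_{j<k}\bar G(x_j,y_j)|\le Cn(\log n)^{-8}$.

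Now let $(s,t)$ lie in the two cells marked by $w$. Then $|G_{s,t}-G_w|\le C/n$, and by (8),
$$\Gamma(s,t)-\Gamma(w)=\pi_{s,t}(G_{s,t}-G_w)+\pi_{s,t}\big((K_{s,t}-K_w)H_w\big)=O\big(1/(nh)\big).$$
The claim follows from (5). ∎

**Lemma 11.** *Consider $N\le n^C$ cells and a real constant $c_0$. For each cell $B$, let $Y^B$ be a martingale that starts at zero and has increments bounded by $C/\sqrt n$. Put $R^t=c_0S^t+Y^B$ for $t\in B$. Then for $|\lambda|\le C\log n$,*
$$\mathrm E\sum_B\sup_{t\in B}\exp\Big(\lambda R_n^t-\frac{\lambda^2}2\langle R^t\rangle_n\Big)\le CN.\tag{12}$$
*Suppose also that $N\to\infty$ and that $\sup_t\langle R^t\rangle_n\le v$ with probability at least $1-1/n$, where $c/\log n\le v\le C$. Then*
$$\mathrm E\Big(\sup_tR_n^t-\sqrt{2v\log N}\Big)^+\to0 .$$

**Proof.** Along an admissible path, put $d_j=c_0\psi_{t_B}(x_{j-1},x_j)/\sqrt n+Y_j^B-Y_{j-1}^B$. For the main extension, $d_j$ has conditional mean zero; let $v_j$ be its conditional variance. By Taylor's theorem, the weights $\exp\sum_j(\lambda d_j-\lambda^2v_j/2)$ satisfy Lemma 9 with $\omega=C|\lambda|^3n^{-3/2}$. Along the trajectory of $X^t$ with $t\in B$, we have $\sum_jd_j=R_n^t+O(n^{-1/2})$ and $\sum_jv_j=\langle R^t\rangle_n+O(1/n)$. This proves (12).

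Take $\lambda=\sqrt{2\log N/v}$, which tends to infinity, and let $\mathcal Z$ be the sum in (12). On the given event,
$$\sup_tR_n^t\le\sqrt{2v\log N}+\lambda^{-1}\log(\mathcal Z/N),$$
and $\mathrm E\log^+(\mathcal Z/N)\le C$. The complement contributes at most $C\sqrt n/n$. ∎

When $c_0=0$, the cells play no role, so the lemma applies to any $N$ such martingales. Taking $Y^B=0$, $c_0=1$ and $\lambda=\pm\sqrt{\log n}$ in (12) gives
$$\Pr\Big(\sup_{t\in T}|S_n^t|>C\sqrt{\log n}\Big)\le1/n .\tag{13}$$

**Lemma 12.** *Let $\Lambda$ be a set of grid points in $O$, and let $t_0\in\Lambda$. There is a centred Gaussian vector $(\zeta_t)_{t\in\Lambda}$ with $\zeta_{t_0}=0$ and $\mathrm E(\zeta_s-\zeta_t)^2=\Gamma(s,t)$. Uniformly in $\Lambda$ and in real numbers $z_t$,*
$$\mathrm E\max_{t\in\Lambda}(S_n^t-S_n^{t_0}+z_t)=\mathrm E\max_{t\in\Lambda}(\zeta_t+z_t)+o(1).$$

**Proof.** The required covariance matrix $\Sigma$ is the limit, as $k\to\infty$, of the covariance matrices of $(M_k^t-M_k^{t_0})/\sqrt k$. So $\zeta$ exists.

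Let $\mathbf S_k=(S_k^t-S_k^{t_0})_{t\in\Lambda}$. Let $\mathbf R_k$ be its predictable covariation matrix minus $k\Sigma/n$, which is $\mathcal F_{k-1}$-measurable. By Lemma 10 and polarisation, the largest absolute entry of $\mathbf R_k$ has expectation at most $C(\log n)^{-8}$.

Put $\lambda=(\log n)^2$ and $F(x)=\lambda^{-1}\log\sum_te^{\lambda(x_t+z_t)}$. This differs from $\max_t(x_t+z_t)$ by at most $C/\log n$. For $j\le4$, the absolute values of the $j$-th order partial derivatives of $F$ sum to at most $C\lambda^{j-1}$. The same is true of $F_k(x)=\mathrm EF(x+\sqrt{1-k/n}\,\zeta)$.

We have $F_{k-1}(x)=\mathrm EF_k(x+\zeta/\sqrt n)$ and $\mathrm E\max_t|\zeta_t|^j\le C(\log n)^{j/2}$. Expand $F_k(\mathbf S_k)-F_{k-1}(\mathbf S_{k-1})$ around $\mathbf S_{k-1}$ and sum over $k$. With $\mathbf H_k=\nabla^2F_k(\mathbf S_{k-1})$, this gives
$$\mathrm EF(\mathbf S_n)-\mathrm EF(\zeta)=\frac12\sum_{k=1}^n\mathrm E\operatorname{tr}\big(\mathbf H_k(\mathbf R_k-\mathbf R_{k-1})\big)+O\big(\lambda^2(\log n)^{3/2}n^{-1/2}\big).$$
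By summation by parts, the sum equals
$$\mathrm E\operatorname{tr}(\mathbf H_n\mathbf R_n)-\sum_{k=1}^{n-1}\mathrm E\operatorname{tr}\big(\mathrm E[\mathbf H_{k+1}-\mathbf H_k\mid\mathcal F_{k-1}]\,\mathbf R_k\big).$$
Expand $\nabla^2F_{k+1}$ around $\mathbf S_{k-1}$. The first-order terms have conditional mean zero, so the absolute entries of $\mathrm E[\mathbf H_{k+1}-\mathbf H_k\mid\mathcal F_{k-1}]$ sum to at most $C\lambda^3\log n/n$. The whole expression is therefore $O(\lambda^3(\log n)^{-7})=o(1)$. ∎

### A.4. Proof of Theorem 3

Put $l_0=1/(2\alpha)$. Let $W$ be the cube centred at $u$ with side $n^{-l_0}\log n$, and let $\bar S$ be the average of $S^t$ over the grid points in $W$. Since $T$ is convex with non-empty interior, it includes a cube $W'$ of side $cn^{-l_0}/\log n$ that lies within distance $n^{-l_0}/\log n$ of $u$. Let $\Lambda'$ be the set of grid points in $W'$. We will prove that
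$$\mathrm E\Big(\sup_{t\in W}(S_n^t-\bar S_n)-b_n\Big)^+\to0,\tag{14}$$
$$\mathrm E\max_{t\in\Lambda'}S_n^t\ge b_n-o(1).\tag{15}$$

*Step 1: these two estimates suffice.* Define
$$\mathcal Y_n=\sqrt n\big(\underline{\mathrm E}(f)-\hat{\underline{\mathrm E}}_n(f)\big)-\bar S_n .$$
By (4),
$$\mathcal Y_n=\sup_{t\in T}\big[S_n^t-\bar S_n-\sqrt n(\theta(t)-\theta(u))\big]+O(n^{-1/2}).$$
By (3), the penalty $\sqrt n(\theta(t)-\theta(u))$ is at least $c\log n$ outside $W$. So by (13), the supremum can be restricted to $T\cap W$ with probability at least $1-1/n$. As $|\mathcal Y_n|\le C\sqrt n$, (14) gives $\mathrm E(\mathcal Y_n-b_n)^+\to0$. On $W'$ the penalty is $o(1)$, so (15) gives $\mathrm E\mathcal Y_n\ge b_n-o(1)$. Hence $\mathrm E|\mathcal Y_n-b_n|\to0$. Since $\mathrm E\bar S_n=0$, the formula for the bias follows.

Write $Q(s,t)=\langle S^s-S^t\rangle_n$, which is bounded. With averages taken over the grid points in $W$,
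$$\langle\bar S\rangle_n=\operatorname{avg}_t\langle S^t\rangle_n-\tfrac12\operatorname{avg}_{s,t}Q(s,t).$$
Each $\langle S^t\rangle_n$ is an ergodic average along $X^t$ of a bounded map that is Lipschitz in $t$. By uniform ergodicity, the first term tends to $\sigma^2$ in probability. By Theorem 2 and Lemma 10, the average of $Q$ tends in probability to $0$ if $d=1$, and to $A$ if $d\ge2$. The increments of $\bar S$ are $O(n^{-1/2})$. The martingale central limit theorem [11, Corollary 3.1] now gives both limit laws, and $\sigma^2-A/2\ge0$ when $d\ge2$.

*Step 2: the case $d\ge2$.* Any point is at distance less than $h$ from at most $2^m$ grid points. So on $\Omega_n$, uniformly in $t\in W$,
$$\langle S^t-\bar S\rangle_n=\operatorname{avg}_sQ(s,t)-\tfrac12\operatorname{avg}_{s,s'}Q(s,s')=\tfrac12A+O\big((\log n)^{-8}\big).$$
The cube $W$ splits into $N$ cells with $\log N=m(1-l_0)\log n+O(\log\log n)$. Lemma 11 gives (14).

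The number of points in $\Lambda'$ satisfies the same estimate as $N$, and $\Gamma(s,t)\ge A-n^{-c}$ for distinct $s,t\in\Lambda'$. Lemma 12 and the Sudakov–Fernique comparison with independent variables give (15).

*Step 3: scales for $d=1$.* Fix a small $\eta>0$. Choose $l_0<l_1<\dots<l_D=1$ with $l_i\le(1+\eta)l_{i-1}$, and with $l_I=\frac12$ for some $I\ge0$. Define $\tau_i>0$ by
$$\tau_i^2=\frac A2\Big(\frac1{l_{i-1}}-\frac1{l_i}\Big)\quad(1\le i<D),\qquad\tau_D^2=\frac A{2l_{D-1}} .\tag{16}$$
Let $y_i=\sqrt{2m(l_i-l_{i-1})}$ for $i\le I$, and $y_i=\tau_i\sqrt{m/A}$ for $i>I$. Then
$$\sum_{j\le i}y_j^2\le2m(l_i-l_0),\quad\text{with equality for }i\le I\text{ and for }i=D.\tag{17}$$
For $I<i<D$, this is the inequality $4l_i+1/l_i\ge4$.

Put $c_i=\tau_i/y_i$ and $c_{D+1}=0$. Then $c_i=\sqrt{A/(4ml_il_{i-1})}$ for $i\le I$, and $c_i=\sqrt{A/m}$ for $I<i\le D$. So the $c_i$ are non-increasing, and $c_i>c_{i+1}$ only where (17) is an equality. Finally, as $\eta\to0$,
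$$\sum_i\tau_iy_i=\sqrt{mA}\Big(1+\sum_{i\le I}\frac{l_i-l_{i-1}}{\sqrt{l_il_{i-1}}}\Big)\to(1+\log\alpha)\sqrt{mA}.\tag{18}$$

*Step 4: the upper bound for $d=1$.* Take nested partitions of $W$ into cubes of side $n^{-l_i+o(1)}$, where level $0$ is $W$ itself and level $D$ consists of cells. Fix $t\in W$. For $i<D$, let $\mu_i$ be the uniform law on the grid points of the level-$i$ cube that contains $t$. Let $\mu_D$ be the point mass at $t$. Define the martingales
$$\Xi_i=\int S^s\,(\mu_i-\mu_{i-1})(ds),\qquad R_i=\sum_{j\le i}\Xi_j/c_j .$$
Then
$$S^t-\bar S=\sum_{i=1}^D\Xi_i=\sum_{i=1}^D(c_i-c_{i+1})R_i .\tag{19}$$

Consider any point of a level-$i$ cube with $i<D$. All but a vanishing fraction of the grid points of that cube are at distance $n^{-l_i+o(1)}$ from it. The fraction at distance less than $h$ is at most $n^{-c}$. By Theorem 2 and Lemma 10, on $\Omega_n$ and uniformly in $t$,
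$$\iint Q\,d\mu_i\,d\mu_j=\frac{A+o(1)}{l_{\min\{i,j\}}\log n},$$
except when $i=j=D$, where the integral is zero. By polarisation,
$$\langle\Xi_i,\Xi_j\rangle_n=-\frac12\iint Q\,d(\mu_i-\mu_{i-1})\,d(\mu_j-\mu_{j-1})=\frac{\tau_i^2\,\mathbb I\{i=j\}+o(1)}{\log n}.$$
Hence $\langle R_i\rangle_n=(\sum_{j\le i}y_j^2+o(1))/\log n$.

There are $n^{m(l_i-l_0)+o(1)}$ cubes at level $i$. For $i<D$, the martingale $R_i$ depends on $t$ only through its cube, and $R_D$ has the form required in Lemma 11. Whenever (17) is an equality, that lemma gives
$$\mathrm E\Big(\sup_t(R_i)_n-\sum_{j\le i}y_j^2\Big)^+\to0 .$$
Insert this in (19), and note that $\sum_i(c_i-c_{i+1})\sum_{j\le i}y_j^2=\sum_i\tau_iy_i$. Letting $\eta\to0$ and using (18) proves (14).

*Step 5: the lower bound for $d=1$.* Consider a rooted tree of depth $D$, with independent standard normal variables on its non-root nodes. Its *tree field* assigns to a leaf the sum of $\tau_i$ times the variable at its ancestor of depth $i$, over $i=1,\dots,D$. By (16), if the ancestors of two leaves first differ at depth $i$, the difference of their values has variance $A/l_{i-1}$.

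We embed such a tree in $\Lambda'$, with root $W'$. For $i<D$, choose in each cube of depth $i-1$ the same number $n^{m(l_i-l_{i-1})+o(1)}$ of cubes of side $n^{-l_i}$, at mutual distances at least $n^{-l_i}$. In each cube of depth $D-1$, choose the same number $n^{m(1-l_{D-1})+o(1)}$ of grid points as leaves. Leaves whose ancestors first differ at depth $i$ satisfy
$$\Gamma(s,t)\ge\frac{A-o(1)}{l_i\log n}\ge\frac{1-o(1)}{(1+\eta)\log n}\cdot\frac A{l_{i-1}} .$$
By Lemma 12 and Sudakov–Fernique, it remains to bound the expected maximum of the tree field from below.

Call a node *good* if, at every depth $j$ along the path to it, the normal variable exceeds $(1-\eta)y_j\sqrt{\log n}$. The expected number of good nodes at depth $i$ is
$$\nu_i=n^{m(l_i-l_0)-\frac12(1-\eta)^2\sum_{j\le i}y_j^2+o(1)},$$
which tends to infinity by (17). Group pairs of leaves by their last common ancestor. This shows that the number of good leaves has second moment at most $\nu_D^2(1+\sum_i1/\nu_i)$. So a good leaf exists with probability tending to one. The negative part of the maximum is at most that of a single leaf value, whose expectation is bounded. Consequently,
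$$\mathrm E\max_{t\in\Lambda'}S_n^t\ge\frac{1-\eta}{\sqrt{1+\eta}}\sum_i\tau_iy_i-o(1).$$
Letting $\eta\to0$ proves (15). ∎

### A.5. Proof of Theorem 5

Since the limit in Theorem 2 exists at every point of $T$, the map $A$ is continuous there and attains its maximum. Let $\varphi_n=\log\log n$ if $d=1$, and $\varphi_n=\sqrt{\log n}$ otherwise. By (4), we must show that $\mathrm E\sup_TS_n^t\sim\sqrt{mA^*}\,\varphi_n$.

Fix $u\in T$ and a small $\eta>0$, and put $A=A(u)$. Let $W\subset O$ be a cube centred at $u$, now with a fixed side $e^{-l_0}$. Take it so small that $\eta^2l_0\ge1$, and that on $W$ the value of $\Gamma$ is within a factor $1\pm\eta$ of its leading term in Theorem 2. Let $W'\subset T\cap W$ be another fixed cube. We show that
$$\mathrm E\Big(\sup_WS_n^t-(1+\eta')\sqrt{mA}\,\varphi_n\Big)^+=O(1),\qquad\mathrm E\sup_{W'}S_n^t\ge(1-\eta')\sqrt{mA}\,\varphi_n,\tag{20}$$
where $\eta'$ depends only on $\eta$ and tends to zero with it. The theorem then follows by covering $T$ with finitely many cubes $W$, and by using the second bound at a maximiser of $A$.

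For $d\ge2$, repeat Step 2 of Section A.4. Now $\langle S^t-\bar S\rangle_n\le\frac12(1+3\eta)A+o(1)$, the numbers of cells and grid points are $n^{m+o(1)}$, and $\mathrm E|\bar S_n|\le C$. This gives (20).

Let $d=1$. We start with the upper bound. For each cell in $W$, choose a grid point $t'\in W$ at distance between $h$ and $4h$ from all its points $t$. On $\Omega_n$ we have $\langle S^t-S^{t'}\rangle_n\le C/\log n$. By Lemma 11, passing from $W$ to its grid points costs $O(1)$ in expectation.

Let $\zeta$ be the Gaussian vector of Lemma 12 on these grid points, and put $b=\mathrm E\max\zeta\ge0$. Apply that lemma with $z_{t_0}=b$ and all other $z_t=0$. Since $\operatorname{Var}\max\zeta\le C$ and $\mathrm E|S_n^{t_0}|\le C$, we get $\mathrm E(\sup_WS_n^t-b)^+=O(1)$.

To bound $b$, put $l_i=(1+\eta)^il_0$, and let $D$ be the first index with $l_D\ge\log n$. Thus $D\sim\log\log n/\log(1+\eta)$. Starting from $W$, split each cube of depth $i-1$ into $\lceil e^{l_i-l_{i-1}}\rceil^m$ equal cubes. Cubes of depth $i$ then have side at most $e^{-l_i}$, and those of depth $D$ contain at most one grid point. Points first separated at depth $i$ have $\Gamma\le(1+\eta)A/l_{i-1}$. So $b$ is at most $\sqrt{1+\eta}$ times the expected maximum of the tree field with coefficients (16).

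The last level of this field contributes $O(1)$. For $i<D$, put $y_i^2=2(1+\eta)m(l_i-l_{i-1})$. As $\eta^2l_0\ge1$, twice the logarithm of the number of nodes at depth $i$ is at most $\sum_{j\le i}y_j^2$. The ratios $c_i=\tau_i/y_i$ decrease. Applying the decomposition (19) to the first $D-1$ levels therefore bounds their expected maximum by
$$\sum_{i<D}\tau_iy_i=(D-1)\,\eta\sqrt{mA}.$$
This proves the first half of (20).

For the lower bound, redefine $l_0$ so that $W'$ has side $e^{-l_0}$. Put $l_i=(1+\eta)^il_0$ again, and let $D$ be the last index with $l_D\le\frac12\log n$. In each cube of depth $i-1$, choose $\lfloor e^{l_i-l_{i-1}}/2\rfloor^m$ cubes of side $e^{-l_i}$ at mutual distances at least $e^{-l_i}$. In each cube of depth $D$, choose one grid point. Points first separated at depth $i$ have $\Gamma\ge\frac{1-\eta}{1+\eta}A/l_{i-1}$.

In the corresponding tree field, always move to the child with the largest normal variable. As $i\to\infty$, the expected gain at depth $i$ is
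$$(1-o(1))\,\tau_i\sqrt{2m(l_i-l_{i-1})}\ge(1-o(1))\,\eta\sqrt{mA/(1+\eta)}.$$
Sum over the $D\sim\log\log n/\log(1+\eta)$ levels. Sudakov–Fernique and Lemma 12 give the second half of (20). ∎

### A.6. Proof of Theorem 6

If the coin shows heads and $U_k\le a_-$, all chains move to the same uniform point. This has probability $\varepsilon$ at each step. These times cut the entire family of chains into independent, identically distributed tours of geometric length $L$.

For one tour, let $F_t=\sum_{k<L}(f(X_k^t)-\theta(t))$. The normalised occupation measure of a tour is invariant for $K_t$, so $\mathrm EF_t=0$.

Fix $t$ and a radius $r$. Let $\mathcal E$ be the event that, at some step of the tour, $U_k$ is within $Cr$ of the acceptance probability of $X^t$. Outside $\mathcal E$, all chains with $|s-t|\le r$ agree during the tour. Hence
$$\sup_{|s-t|\le r}|F_s-F_t|\le CL(r+\mathbb I_{\mathcal E}),$$
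and the right-hand side has $L_2$-norm at most $C\sqrt r$. So for any $u\in T$, the class $\{F_t-F_u:t\in T,\ |t-u|\le r\}$ has an envelope of norm at most $C\sqrt r$. For $0<\eta\le1$, it is covered by $(C/\eta)^{2m}$ brackets of $L_2$-size $\eta\sqrt r$.

The bracketing maximal inequality [19, Theorem 2.14.2] bounds the expected supremum of a centred sum of $n$ independent copies by $C\sqrt n\int_0^{e}\sqrt{1+\log N_{[]}(x)}\,dx$. Here $e$ is the $L_2$-norm of the envelope and $N_{[]}$ is the $L_2$ bracketing number. For our class, this bound is at most $C\sqrt{nr}$.

The supremum of the absolute partial sums is a submartingale in the number of tours. The number of tours that start before time $n$ is a stopping time bounded by $n$. The initial segment and the part of the last tour after time $n$ have bounded expected length. With $\mathbb G_n=\sqrt n(\hat\theta_n-\theta)$, optional stopping thus gives
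$$\mathrm E\sup_{t\in T,\,|t-u|\le r}|\mathbb G_n(t)-\mathbb G_n(u)|\le C\sqrt r+C/\sqrt n .\tag{21}$$
Taking $r$ equal to the diameter of $T$, and using $\mathrm E|\mathbb G_n(u)|\le C$, proves the first claim.

Now assume (3). The proofs of Lemmas 9 and 11 use the form of the proposal only through the fact that it depends on the current state and the common random numbers, and not on $t$. So (13) also holds for the merging scheme. With probability at least $1-1/n$, the infimum in (1) can therefore be restricted to $|t-u|\le n^{-1/(2\alpha)}\log n$. By (21),
$$\sqrt n\,\mathrm E\big|\hat{\underline{\mathrm E}}_n(f)-\hat\theta_n(u)\big|\to0 .$$
The remaining claims follow from (4) and the martingale central limit theorem for the single chain $X^u$. ∎
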